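# Necessary and Sufficient Conditions for the Consistency of Convex Phi-Divergence Constrained Ambiguous Stochastic Programs

Claude

*Autonomous unpublished manuscript*

This paper determines when a data-driven ambiguous stochastic program converges to the underlying stochastic program. We consider convex, continuous costs with an integrable envelope on a compact convex subset of $\mathbb R^d$. The observations are independent draws from an arbitrary distribution, and the ambiguity sets are ϕ-divergence balls around the empirical distribution whose radii decrease to zero. The function ϕ need not be smooth, but its set of roots must be bounded. In this setting we give necessary and sufficient conditions for the optimal values to converge, both in probability and with probability one. Convergence of the optimal solutions then follows. The first condition is a test on a truncated moment. The second is a series test involving at most $d+1$ observations, and the number $d+1$ cannot be lowered. As a consequence, we find exactly which radii are admissible for all costs with a given moment. We also exhibit programs that are consistent with probability one although their objective diverges along a subsequence at every fixed decision.

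*Key words:* Ambiguous stochastic programming, distributionally robust optimization, phi-divergences, strong law of large numbers, Helly's theorem

## 1. Introduction

A stochastic program built from data inherits the sampling error of that data. One remedy is to minimize the worst-case expected cost over all distributions within a ϕ-divergence $\rho_N$ of the empirical distribution of $N$ observations (Ben-Tal et al. 2013). This protection should cost nothing in the limit: the optimal value and solutions should approach those of the true problem. With unbounded costs, consistency can fail even when $\rho_N\to0$, because the worst-case distribution moves weight onto the most expensive observations.

Love and Bayraksan (2016, Theorem 1) proved consistency with probability one (w.p.1) for two-stage linear programs. They assume finitely many scenarios, a function ϕ with a unique root, and $\rho_N=\rho_0/N$. Lam (2019) treated general distributions for the Burg entropy. The work closest to ours is Duchi et al. (2021, Section 5). They prove consistency for general distributions when ϕ is three times differentiable near 1 with $\phi''(1)>0$, the radius is $\rho_0/N$, and the costs have a moment of order greater than one. Their results also cover some nonconvex costs, unbounded feasible regions and dependent data.

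Blanchet and Shapiro (2023) derive limit laws for other radii when the costs are bounded, and they point out that slowly shrinking radii call for stronger moment assumptions. Wang et al. (2026) give sufficient conditions based on the shrinkage of the ambiguity set over a class of test functions. Li (2026) studies sample complexity for bounded costs at a fixed radius. Van Parys and Zwart (2025) study disappointment probabilities for heavy-tailed revenues, so that costs are bounded above. To our knowledge, no condition that is both necessary and sufficient for consistency has been given for unbounded costs.

We work under assumptions (A1)–(A3) below: a bounded set of roots for ϕ, convex continuous costs with an integrable envelope on a compact convex set, independent identically distributed (i.i.d.) data, and radii decreasing to zero. We address three questions.

(i) *Which combinations of divergence, radius, distribution and cost are consistent?*

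- Theorem 1 answers this exactly, for convergence in probability and for convergence w.p.1.
- It also covers the divergences that generate Conditional Value-at-Risk (CVaR) and mean-CVaR models, which the unique-root assumption excludes.

(ii) *The usual route to consistency is to show that the objective function converges. Is that necessary?*

- It is not, because the decision can adapt to a few extreme observations (Example 1).
- It becomes necessary, on the relative interior of the feasible region, if consistency is required for every first-stage cost vector. A single series per decision then settles the question (Corollary 1).

(iii) *How slowly may the radius shrink?*

- Corollary 2 gives the exact answer for the class of costs with a finite $p$-th moment.
- For $\rho_N=\rho_0/N$, a first moment suffices. If ϕ is finite on $[1,\infty)$, no larger order of radius works for all integrable costs.

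Several ingredients of the proofs are classical. The single-series test is modeled on Feller (1946). Series involving several extreme observations appear in the strong laws for trimmed sums (Mori 1976) and for U-statistics (Zhang 1999, Latała and Zinn 2000). The leave-one-out count in Proposition 2 is the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001); see also Calafiore and Campi (2005). The first step in the proof of Proposition 1 is the standard comparison of Orlicz and Luxemburg norms.

Section 2 fixes the class of divergences, and Section 3 formulates the model. Section 4 proves the main theorem. Section 5 gives its consequences and two examples, and Section 6 concludes.

## 2. ϕ-Divergences

Let $\phi:\mathbb R\to[0,\infty]$ be closed and convex, with $\phi(1)=0$ and $\phi(t)=\infty$ for $t<0$. We assume the following.

**(A1)** The roots of ϕ form a bounded interval $[a,b]$, and $\phi(\underline t)<\infty$ for some $\underline t\in[0,1)$.

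The second requirement only removes a trivial case. Without it, the ambiguity set contains the nominal distribution alone, and the same set is generated by the function that is $0$ on $[0,1]$ and $\infty$ elsewhere.

Under (A1), $\bar s=\lim_{t\to\infty}\phi(t)/t$ lies in $(0,\infty]$. By convexity, for each $\eta>0$ there is $C_\eta\in(0,\infty)$ such that

$$\operatorname{dist}(t,[a,b])\le \eta+C_\eta\,\phi(t)\qquad\text{for all }t. \tag{1}$$

The divergence enters our conditions through

$$\psi(s)=\sup_{w\ge0}\{sw-\phi(b+w)\}. \tag{2}$$

This function is closed, convex and nondecreasing. It vanishes for $s\le0$ and equals $\phi^*(s)-bs$ for $s\ge0$, where $\phi^*$ is the convex conjugate. By (1), $\psi(s)\le\eta s$ for $0\le s\le1/C_\eta$. Hence $\psi(s)/s\to0$ as $s\searrow0$.

## 3. The Ambiguous Program with General Distributions

### 3.1. Formulation

Our remaining assumptions concern the costs and the data.

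**(A2)** The set $X\subset\mathbb R^d$, $d\ge1$, is nonempty, compact and convex. The cost $f(x,\xi)$ is real-valued, measurable in $\xi$, and convex and continuous in $x\in X$. The envelope $H(\xi)=\max_{x\in X}|f(x,\xi)|$ is integrable.

**(A3)** The observations $\xi_1,\xi_2,\dots$ are i.i.d. copies of $\xi$. The radii $\rho_N>0$ are deterministic, nonincreasing, and tend to zero.

In a two-stage linear program, $f(x,\xi)=cx+h(x,\xi)$, where $h$ is the second-stage optimal value. As in Love and Bayraksan (2016), we allow a fixed finite set $\Omega_0$ of additional scenarios with nominal probability zero. The worst-case expected cost is

$$F_N(x)=\max_{z,r\ge0}\Big\{\frac1N\sum_{i=1}^N z_if(x,\xi_i)+\sum_{\omega\in\Omega_0}r_\omega f(x,\omega)\Big\}, \tag{3}$$

where the maximum is subject to

$$\frac1N\sum_i z_i+\sum_\omega r_\omega=1,\qquad \frac1N\sum_i\phi(z_i)+\bar s\sum_\omega r_\omega\le\rho_N,$$

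with $\infty\cdot0=0$. Merging identical scenarios does not change (3), by Jensen's inequality and the bound $\phi(t+w)\le\phi(t)+\bar sw$ for $w\ge0$.

The true objective is

$$F(x)=\max\{\mathbb E[Zf(x,\xi)]:\ a\le Z\le b,\ \mathbb EZ=1\}. \tag{4}$$

If $a=1$ or $b=1$, and in particular if ϕ has a unique root, then $F(x)=\mathbb Ef(x,\xi)$. Otherwise,

$$F(x)=a\,\mathbb Ef(x,\xi)+(1-a)\,\mathrm{CVaR}_{(b-1)/(b-a)}\big(f(x,\xi)\big).$$

The function $F$ is convex and continuous (Appendix A). Set

$$v_N=\min_XF_N,\qquad v^*=\min_XF,\qquad X_\varepsilon=\{x\in X:F(x)\le v^*+\varepsilon\}.$$

We call the program *weakly consistent* if $v_N\to v^*$ in probability, and *strongly consistent* if $v_N\to v^*$ w.p.1.

### 3.2. Reduction to a Sum of Convex Losses

Define

$$g_N(y)=\frac{\psi(\rho_Ny)}{N\rho_N},\qquad t_N=\sup\{y:g_N(y)\le1\}\in(0,\infty].$$

Roughly, $t_N$ is the cost at which a single observation raises (3) by a constant amount. Because $\psi(s)/s$ decreases to zero as $s\searrow0$, we have two properties.

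**Property 1.** For every $y$, the sequence $Ng_N(y)$ is nonincreasing and tends to zero.

**Property 2.** The sequence $t_N$ is nondecreasing and tends to infinity. Moreover, $g_N(y)>1$ if and only if $y>t_N$.

For $\varepsilon>0$, let

$$\ell_N^\varepsilon(x,\xi)=g_N\big(f(x,\xi)/\varepsilon\big),\qquad L_N^\varepsilon(x)=\sum_{i=1}^N\ell_N^\varepsilon(x,\xi_i),\qquad M_N^\varepsilon=\min_{X_\varepsilon}L_N^\varepsilon.$$

The loss $\ell_N^\varepsilon$ takes values in $[0,\infty]$ and is convex and lower semicontinuous in $x$. The minima and minimum-norm points used below are measurable by the theory of normal integrands (Rockafellar and Wets 1998, Chapter 14). We drop the superscript when $\varepsilon$ is fixed.

**Proposition 1.** *Assume (A1)–(A3). There are a constant $\theta\in(0,1]$ and random variables $e_N\to0$ w.p.1 such that, for all large $N$, all $x\in X$ and all $\varepsilon>0$,*

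$$\theta\varepsilon\min\{1,L_N^\varepsilon(x)\}-e_N\ \le\ F_N(x)-F(x)\ \le\ \varepsilon\big(1+L_N^\varepsilon(x)\big)+e_N. \tag{5}$$

The proof is in Appendix A. Minimizing over $x$, and treating $X_\varepsilon$ and its complement separately, gives

$$\theta\varepsilon\min\{1,M_N^\varepsilon\}-e_N\ \le\ v_N-v^*\ \le\ \varepsilon\big(2+M_N^\varepsilon\big)+e_N. \tag{6}$$

In particular, $\liminf v_N\ge v^*$ w.p.1. Also, every minimizer $x_N$ of $F_N$ satisfies

$$F(x_N)\le v_N+e_N. \tag{7}$$

## 4. Asymptotic Analysis

By (6), consistency depends on whether some nearly optimal decision keeps $L_N$ small. That decision may depend on the sample, and we use Helly's theorem to control this dependence.

### 4.1. Sampled Convex Constraints

Let $K\subset\mathbb R^d$ be compact and convex, and let $C_1,C_2,\dots$ be closed convex sets. For a finite index set $I$, write $K_I=K\cap\bigcap_{i\in I}C_i$. When $K_I\neq\emptyset$, let $x_I$ be its point of minimum Euclidean norm. The next lemma is standard.

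**Lemma 1.** *If $K_I=\emptyset$, then $K_B=\emptyset$ for some $B\subset I$ with $|B|\le d+1$. If $K_I\ne\emptyset$, then $x_I=x_B$ for some $B\subset I$ with $|B|\le d$.*

PROOF OF LEMMA 1. The first statement is Helly's theorem. For the second, consider the sets $K\cap C_i$, $i\in I$, together with the open ball of radius $\|x_I\|$ about the origin. They have no common point, so some $d+1$ or fewer of them have none. The ball must be among these. Let $B$ index the others. Then $K_B$ contains $x_I$ and no point of smaller norm. □

The next result shows that adapting to the sample cannot fully overcome a loss that is substantial at every fixed decision. The minimum over the empty set is $\infty$.

**Proposition 2.** *Let $K\subset X$ be compact and convex, and let $\ell$ be one of the losses $\ell_N^\varepsilon$. Let $n\ge2d$ and $\alpha\in(0,1]$, and suppose that $n\,\mathbb E\min\{\ell(x,\xi),1\}\ge\alpha$ for all $x\in K$. Then*

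$$\mathbb P\Big(\min_{x\in K}\sum_{i=1}^n\ell(x,\xi_i)>\delta\Big)\ge\delta,\qquad\text{where}\quad \delta=\delta(\alpha)=\frac14\Big(\frac{\alpha}{6(d+1)}\Big)^{d+1}.$$

PROOF OF PROPOSITION 2. We may assume $K\neq\emptyset$. Take independent uniform variables $U_i$ on $(0,1)$, independent of the data, and set $C_i=\{x\in X:\ell(x,\xi_i)\le U_i\}$. These sets are i.i.d., and

$$\mathbb P(x\notin C_i)=\mathbb E\min\{\ell(x,\xi),1\}\ge\alpha/n\qquad\text{for }x\in K.$$

Let $m=\lceil2(d+1)n/\alpha\rceil\le3(d+1)n/\alpha$, and write $[m]=\{1,\dots,m\}$. Call $i\in[m+1]$ *critical* if $x_{[m+1]\setminus\{i\}}$ exists and lies outside $C_i$. Every critical index belongs to the set $B$ that Lemma 1 provides for $I=[m+1]$. Hence there are at most $d+1$ critical indices. By symmetry,

$$\frac\alpha n\,\mathbb P(K_{[m]}\neq\emptyset)\le\mathbb P(m+1\text{ is critical})\le\frac{d+1}{m+1}\le\frac{\alpha}{2n}.$$

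So $K_{[m]}=\emptyset$ with probability at least $1/2$. In that case, at most $d+1$ of the sets already have no common point in $K$. A uniformly random $n$-subset of $[m]$ contains their indices with probability at least $((n-d)/m)^{d+1}\ge4\delta$. Therefore $\mathbb P(K_{[n]}=\emptyset)\ge2\delta$.

Let $M$ be the minimum in the statement. Given the data, a point attaining $M$ lies outside some $C_i$, $i\le n$, with probability at most $\min\{1,M\}$. Thus

$$2\delta\le\mathbb E\min\{1,M\}\le\delta+\mathbb P(M>\delta).\qquad\square$$

### 4.2. Blocking Sets of Observations

For $\varepsilon\in(0,1)$, define the deterministic sets

$$G_N^\varepsilon=\big\{x\in X_\varepsilon:\ N\,\mathbb E\min\{\ell_N^\varepsilon(x,\xi),1\}\le\varepsilon\big\},\qquad D_N^\varepsilon=\operatorname{conv}G_N^\varepsilon. \tag{8}$$

Both are compact, by Fatou's lemma, and $D_N\subset X_\varepsilon$. By Carathéodory's theorem, each $x\in D_N$ is a convex combination of $d+1$ points of $G_N$. The loss at $x$ is at most the largest loss at these points, so

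$$\mathbb E\min\{\ell_N(x,\xi),1\}\le\frac{d+1}{N}\qquad\text{for all }x\in D_N. \tag{9}$$

We say that observation $i$ *rules out* $x$ at level $N$ if $f(x,\xi_i)>\varepsilon t_N$, or equivalently $\ell_N(x,\xi_i)>1$. A finite index set is *blocking* at level $N$ if every $x\in D_N$ is ruled out by one of its members. It is *minimal blocking* if, in addition, no proper subset is blocking. Define

$$\pi_{N,k}^\varepsilon=\mathbb P\big(\{1,\dots,k\}\text{ is minimal blocking at level }N\big). \tag{10}$$

This is a $k$-fold integral with respect to the true distribution. For $k=0$, it equals $1$ if $G_N$ is empty and $0$ otherwise.

At level $N$ we use the notation of Section 4.1 with $K=D_N$ and $C_i=\{x\in X:f(x,\xi_i)\le\varepsilon t_N\}$. Then $I$ is blocking exactly when $K_I=\emptyset$. By Lemma 1, minimal blocking sets have at most $d+1$ elements.

Given an index set $S$, a sequence $(i_1,\dots,i_s)$ of distinct indices outside $S$ is a *chain over $S$* if, for every $j\le s$, the point $x_{S\cup\{i_1,\dots,i_{j-1}\}}$ exists and is ruled out by $i_j$. A chain over $\emptyset$ is called a *chain*. The empty sequence is allowed.

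**Lemma 2.** *At every level $N$, the following hold.*

*(a) If $J$ is minimal blocking and $S\subset J$, then $J\setminus S$ can be ordered as a chain over $S$.*

*(b) If $I$ is not blocking, then $x_I=x_J$ for some chain $J$ in $I$ of length at most $d$.*

*(c) Condition on the observations indexed by a finite set $T\supset S$. A fixed sequence with $r$ entries outside $T$ is a chain over $S$ with conditional probability at most $((d+1)/N)^r$.*

PROOF OF LEMMA 2. For (a), let $S'$ be a proper subset of $J$. The point $x_{S'}$ exists and is ruled out by a member of $J\setminus S'$. Add such members one at a time, starting from $S$.

For (b), take $B$ from Lemma 1. Starting from $J=\emptyset$, append a member of $B$ that rules out $x_J$ for as long as one exists. At the end, $x_J\in K_B\subset K_J$, so $x_J=x_B=x_I$.

For (c), reveal the entries outside $T$ in order. Each must rule out a point of $D_N$ that is determined by the observations already revealed. By (9), this has conditional probability at most $(d+1)/N$. □

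**Proposition 3.** *If $0\le k\le d+1$ and $k\le n\le N$, then*

$$\mathbb P\big([n]\text{ is blocking at level }N\big)\ge(d+2)^{-k}\binom nk\pi_{N,k}.$$

PROOF OF PROPOSITION 3. Let $W$ count the minimal blocking $k$-subsets of $[n]$, so that $\mathbb EW=\binom nk\pi_{N,k}$. Fix a $k$-subset $I$, and classify the sets $J$ counted by $W$ according to $S=J\cap I$. Parts (a) and (c) of Lemma 2 give

$$\mathbb E[W\mid\xi_i,\ i\in I]\le\sum_{S\subset I}\Big(\frac{n(d+1)}N\Big)^{k-|S|}\le(d+2)^k.$$

Multiply by the indicator that $I$ is minimal blocking, take expectations, and sum over $I$. This yields $\mathbb EW^2\le(d+2)^k\,\mathbb EW$. The claim follows from $(\mathbb EW)^2\le\mathbb P(W>0)\,\mathbb EW^2$. □

### 4.3. Weak and Strong Consistency

We can now characterize both modes of convergence.

**Theorem 1.** *Assume (A1)–(A3).*

*(i) The program is weakly consistent if and only if, for every $\varepsilon\in(0,1)$, the set $G_N^\varepsilon$ is nonempty for all large $N$.*

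*(ii) The program is strongly consistent if and only if*

$$\sum_{N=1}^\infty N^{k-1}\pi_{N,k}^\varepsilon<\infty\qquad\text{for all }\varepsilon\in(0,1)\text{ and }k=0,1,\dots,d+1. \tag{11}$$

*If (11) fails, then $\limsup v_N>v^*$ w.p.1.*

*(iii) Under weak (respectively, strong) consistency, the largest distance from a minimizer of $F_N$ to the set of minimizers of $F$ tends to zero in probability (respectively, w.p.1).*

PROOF OF THEOREM 1. Part (iii) follows from (7), because $F$ is continuous and $X$ is compact.

*Part (i).* Suppose $x\in G_N^\varepsilon$. By Markov's inequality, $\sum_{i\le N}\min\{\ell_N(x,\xi_i),1\}<1$ with probability at least $1-\varepsilon$. On this event no term is truncated, so $M_N<1$. By (6), $v_N\le v^*+3\varepsilon+e_N$. Since $\varepsilon$ is arbitrary and $v_N\ge v^*-e_N$, the condition is sufficient.

Conversely, suppose $G_N^\varepsilon$ is empty for infinitely many $N$. For all large such $N$, Proposition 2 with $K=X_\varepsilon$, $n=N$ and $\alpha=\varepsilon$ gives $\mathbb P(M_N>\delta(\varepsilon))\ge\delta(\varepsilon)$. By (6), the program is not weakly consistent.

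*Necessity in (ii).* Suppose the series diverges for some $\varepsilon$ and $k$. Let $N_j$ maximize $N^k\pi_{N,k}$ over the integers in $(2^{j-1},2^j]$. The sum of $1/N$ over this range is at most $1$, so $\sum_jN_j^k\pi_{N_j,k}=\infty$.

For large $j$, put $N=N_j$ and $n=\lfloor N/4\rfloor\ge N/5$. Choose disjoint sets $I,I'$ of $n$ indices each in $(N/2,N]$. With $\delta=\delta(\varepsilon/5)$, define the event

$$\mathcal Q_j=\Big\{\min_{x\in X_\varepsilon}\sum_{i\in I\cup I'}\ell_N(x,\xi_i)>\delta\Big\}.$$

Condition on the observations in $I$, and suppose that $I$ is blocking at level $N$. The compact convex set

$$K'=\{x\in X_\varepsilon:\ \ell_N(x,\xi_i)\le1\text{ for all }i\in I\}$$

is then disjoint from $G_N$. Hence $n\,\mathbb E\min\{\ell_N(x,\xi),1\}\ge\varepsilon/5$ on $K'$. By Proposition 2, the sum over $I'$ exceeds $\delta$ throughout $K'$ with conditional probability at least $\delta$. On $X_\varepsilon\setminus K'$, the sum over $I$ already exceeds $1$. Combining this with Proposition 3 gives

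$$\mathbb P(\mathcal Q_j)\ge\delta\,(d+2)^{-k}\binom nk\pi_{N,k}\ge\frac{\delta\,N^k\pi_{N,k}}{\big(5(d+1)(d+2)\big)^k}.$$

Thus $\sum_j\mathbb P(\mathcal Q_j)=\infty$. The events with even $j$ use disjoint sets of observations, and so do those with odd $j$. One of these two subseries diverges. By the second Borel–Cantelli lemma, $M_{N_j}>\delta$ infinitely often w.p.1. Now (6) gives $\limsup v_N\ge v^*+\theta\varepsilon\delta$ w.p.1.

*Sufficiency in (ii).* Fix $\varepsilon$, and put $\Lambda_N=\sum_{k=0}^{d+1}N^k\pi_{N,k}$. For $j\ge1$, let $n_j$ minimize $\Lambda_N$ over the integers in $(2^{j-1},2^j]$. The sum of $1/N$ over this range is at least $1/2$, so (11) gives $\sum_j\Lambda_{n_j}<\infty$. For $r\ge0$, set

$$\mu_r=(d+1)2^{r+2},\qquad\gamma_r=(d+1)(2\mu_r)^de^{-\mu_r}.$$

Fix $m\ge1$. We examine the sample $V=[2^{m+1}]$ at each of the levels $n_1,\dots,n_m$. Note that $|V|/n_j\le2^{m-j+2}$. For $1\le j\le m$, define two events.

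- $\mathcal A_j$: the set $V$ is blocking at level $n_j$.
- $\mathcal E_j$: at level $n_j$ there is a chain $J$ in $V$, of length at most $d$, such that $x_J$ exists and
$$\sum_{i\in V}\min\{\ell_{n_j}(x_J,\xi_i),1\}>4\mu_{m-j}.$$

*Step 1: one good level is enough.* Suppose that neither event occurs for some $j$. By Lemma 2(b), the point $x=x_V\in X_\varepsilon$ at level $n_j$ equals $x_J$ for a chain $J$ of length at most $d$. No member of $V$ rules out $x$, so no term in the last sum is truncated. For every $N\in(2^m,2^{m+1}]$, Property 1 then gives

$$M_N\le L_N(x)\le\frac{n_j}N\sum_{i\in V}\ell_{n_j}(x,\xi_i)\le2^{j-m}\cdot4\mu_{m-j}=16(d+1). \tag{12}$$

*Step 2: a conditional bound.* We claim that, for every $T\subset V$ with $|T|\le d+1$,

$$\mathbb P(\mathcal E_j\mid\xi_i,\ i\in T)\le\gamma_{m-j}. \tag{13}$$

Write $\mu=\mu_{m-j}$. By Lemma 2(c), the conditional expected number of chains of length $s$ in $V$ is at most

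$$\big(|T|+|V|(d+1)/n_j\big)^s\le(2\mu)^s.$$

Fix a sequence $J$ of length at most $d$, and condition on the observations in $T\cup J$. This determines whether $J$ is a chain and whether $x_J$ exists, and it determines $x_J$. The terms indexed by $T\cup J$ contribute at most $2d+1\le\mu$ to the sum. The other terms are independent and lie in $[0,1]$, and by (9) their total mean is at most $\mu$. By the exponential Markov inequality, their sum exceeds $3\mu$ with probability at most $e^{(e-1)\mu-3\mu}\le e^{-\mu}$. Summing over $J$ proves (13).

*Step 3: a good level exists eventually.* Let $\mathcal B_m$ be the event that $\mathcal A_j\cup\mathcal E_j$ occurs for every $j\le m$. By considering the largest $j$, if any, for which $\mathcal A_j$ occurs, we see that

$$\mathcal B_m\subset\mathcal A_m\cup\mathcal E_1\cup\bigcup_{j=1}^{m-1}(\mathcal A_j\cap\mathcal E_{j+1}).$$

The event $\mathcal A_j$ requires a minimal blocking set $T\subset V$ at level $n_j$. The expected number of such sets is at most

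$$\sum_{k=0}^{d+1}|V|^k\pi_{n_j,k}\le2^{(m-j+2)(d+1)}\Lambda_{n_j}.$$

Whether $T$ is such a set depends only on the observations in $T$. A union bound over $T$, together with (13), therefore gives

$$\mathbb P(\mathcal B_m)\le4^{d+1}\Lambda_{n_m}+\gamma_{m-1}+\sum_{j=1}^{m-1}2^{(m-j+2)(d+1)}\gamma_{m-j-1}\Lambda_{n_j}.$$

Both $\sum_j\Lambda_{n_j}$ and $\sum_r2^{(r+3)(d+1)}\gamma_r$ are finite, so $\sum_m\mathbb P(\mathcal B_m)<\infty$. Hence, w.p.1, (12) holds for all large $N$. By (6), $\limsup v_N\le v^*+(16d+18)\varepsilon$ w.p.1. Letting $\varepsilon\searrow0$ along a sequence completes the proof. □

## 5. Consequences for Modeling

### 5.1. When a Single Series Decides

For a fixed decision $x$, consider the condition

$$\sum_{N=1}^\infty\mathbb P\big(f(x,\xi)>\varepsilon t_N\big)<\infty\qquad\text{for all }\varepsilon>0. \tag{14}$$

**Corollary 1.** *Assume (A1)–(A3).*

*(i) For each $x\in X$, $F_N(x)\to F(x)$ w.p.1 if and only if (14) holds at $x$.*

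*(ii) If (14) holds at one minimizer of $F$, the program is strongly consistent. The converse holds when $f(x,\xi)-f(x',\xi)$ is bounded uniformly in $x$, $x'$ and $\xi$.*

*(iii) The program with cost $cx+f(x,\xi)$ is strongly consistent for every $c\in\mathbb R^d$ if and only if (14) holds throughout the relative interior of $X$.*

PROOF OF COROLLARY 1. (i) Assume (14) and fix $\varepsilon$. Let $Y_i=f(x,\xi_i)/\varepsilon$ and $\tau_i=\min\{N:Y_i\le t_N\}$. Then

$$\mathbb E\tau_1=1+\sum_N\mathbb P(Y_1>t_N)<\infty.$$

Hence $\max_{i\le N}\tau_i\le N$ for all large $N$, w.p.1. For such $N$, Property 1 gives $Ng_N(Y_i)\le\tau_ig_{\tau_i}(Y_i)\le\tau_i$. Thus, for every $R$,

$$L_N(x)\le Ng_N(R)+\frac1N\sum_{i=1}^N\tau_i\mathbf 1\{Y_i>R\}.$$

Letting $N\to\infty$ and then $R\to\infty$ shows that $L_N(x)\to0$ w.p.1. Since $\varepsilon$ is arbitrary, (5) gives $F_N(x)\to F(x)$.

If the series diverges for some $\varepsilon$, then $f(x,\xi_N)>\varepsilon t_N$ infinitely often w.p.1. By (5),

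$$\limsup F_N(x)\ge F(x)+\theta\varepsilon\qquad\text{w.p.1}. \tag{15}$$

(ii) Sufficiency follows from (i) and (6). Now suppose that the differences are bounded and that the series diverges for some $x$ and $\varepsilon$. Since $t_N\to\infty$, we have $\min_{x'}f(x',\xi_N)>\varepsilon t_N/2$ infinitely often w.p.1. At those times $M_N^{\varepsilon/2}>1$, and (6) excludes strong consistency.

(iii) Adding $cx$ to $f$ adds $cx$ to both $F_N$ and $F$. If (14) holds on the relative interior, then w.p.1 $F_N\to F$ on a countable dense subset of $X$. Hence $\limsup\min_X(cx+F_N)\le\min_X(cx+F)$. The lower bound in (5) gives the matching inequality for the limit inferior.

For the converse, work in the affine hull of $X$, and extend $F_N$ and $F$ by $\infty$ outside $X$. Strong consistency for all rational $c$ says that, w.p.1, the conjugates $F_N^*$ converge to $F^*$ on a dense set. We use two facts.

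- For closed proper convex functions whose limit has a domain with nonempty interior, epi-convergence is equivalent to pointwise convergence on a dense set, and it implies convergence at interior points of that domain (Rockafellar and Wets 1998, Theorem 7.17).
- Epi-convergence of closed proper convex functions is equivalent to epi-convergence of their conjugates (Rockafellar and Wets 1998, Theorem 11.34).

Therefore $F_N\to F$ on the relative interior of $X$, w.p.1, and (i) applies. □

The boundedness condition in (ii) holds for a two-stage linear program in which only the right-hand-side vector is random. In that case the second-stage dual solutions can be taken from a fixed finite set. For such programs, (14) is the exact criterion.

With finitely many scenarios, (14) holds because $t_N\to\infty$. This recovers Theorem 1 of Love and Bayraksan (2016), now for every radius sequence in (A3).

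**Remark 1.** Proposition 1 and the sufficiency proofs in Corollary 1(i)–(ii) use independence only through the strong law of large numbers, and they do not use convexity in $x$. They remain valid for stationary ergodic data and for costs that are merely continuous in $x$.

### 5.2. Admissible Levels of Robustness

A modeler is more likely to know a moment bound than the distribution itself. The next result identifies the radii that such a bound permits.

**Corollary 2.** *Let ϕ satisfy (A1), let $\rho_N$ be as in (A3), and let $1\le p<\infty$. The following are equivalent.*

*(a) Every program satisfying (A2), (A3) and $\mathbb EH^p<\infty$ is strongly consistent.*

*(b) Every such program is weakly consistent.*

*(c) $\liminf_N t_N/N^{1/p}>0$.*

PROOF OF COROLLARY 2. Under (c), $\mathbb EH^p<\infty$ implies (14) at every $x$, so (a) holds. Clearly (a) implies (b).

If (c) fails, choose increasing integers $N_j\ge2^j$, $j\ge1$, with $t_{N_j}\le2^{-j}N_j^{1/p}$. Let $X$ be a single point. Let the distribution of the cost put mass $1/N_j$ at $2t_{N_j}$ for each $j$, and the remaining mass at zero. Its $p$-th moment is at most $2^p\sum_j2^{-jp}<\infty$. For $\varepsilon<1$, we have $N_j\,\mathbb P(f>\varepsilon t_{N_j})\ge1$, so $G_{N_j}^\varepsilon$ is empty. By Theorem 1(i), (b) fails. □

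**Table 1.** Radii for which condition (c) holds. Each entry is necessary and sufficient.

| Divergence | $p=1$ | $p>1$ |
|---|---|---|
| $\bar s<\infty$ (Burg, $\chi^2$, Hellinger, variation) | $\rho_N=O(N^{-1})$ | $\rho_N=O(N^{-1/p})$ |
| Kullback-Leibler, J-divergence | $\rho_N=O(N^{-1})$ | $\rho_N=O(N^{-1/p}\log N)$ |
| Modified $\chi^2$ | $\rho_N=O(N^{-1})$ | $\rho_N=O(N^{1-2/p})$ |
| $\phi(t)=\infty$ for large $t$ (CVaR, mean-CVaR) | no restriction | no restriction |

To verify the table, note that (c) holds exactly when, for some $\lambda>0$,

$$\psi(\lambda\rho_NN^{1/p})\le N\rho_N\qquad\text{for all large }N. \tag{16}$$

For $p=1$, boundedness of $N\rho_N$ implies (16) for small $\lambda$, because $\psi(s)/s\to0$ as $s\searrow0$. If ϕ is finite on $[1,\infty)$, then $\psi(s)/s\to\infty$ as $s\to\infty$, so boundedness is also necessary. The remaining entries follow by inserting these facts into (16).

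- If $\bar s<\infty$, then $\psi(s)=\infty$ for $s>\bar s$, while $\psi(s)\le s$ for small $s\ge0$.
- For the Kullback-Leibler divergence, $\psi(s)=e^s-1-s$ on $s\ge0$. On $[1,\infty)$, the J-divergence function lies between the Kullback-Leibler function and twice that function. In both cases, $e^{s/2}-1-s/2\le\psi(s)\le se^s$.
- For the modified $\chi^2$-distance, $\psi(s)=s^2/4$ on $s\ge0$.
- In the last row, $\psi(s)\le w_0s$ on $s\ge0$ for some constant $w_0$.

### 5.3. Illustration via Two-Stage Programs

Two examples show that neither ingredient of Theorem 1 can be removed. In each, the second-stage cost is nonnegative and affine in $x$, so it is the value of a one-variable linear program.

**Example 1 (Sets of $d+1$ Observations Are Needed).** Let $X$ be the simplex $\{x\in\mathbb R^{d+1}_+:\sum_jx_j=1\}$, viewed as a subset of $\mathbb R^d$. Let $f(x,\xi)=Yx_\sigma$. Here the type $\sigma$ is uniform on $\{1,\dots,d+1\}$ and independent of $Y\ge0$, and for some $\kappa>0$,

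$$\mathbb P(Y>y)=y^{-2}(\log y)^{-\kappa}\qquad\text{for }y\ge e.$$

Use the variation distance with $\rho_N=N^{-1/2}$. Then $t_N=N^{1/2}$, and $g_N$ takes only the values $0$ and $\infty$.

The function $F$ is constant, and $N\,\mathbb P(Y>\varepsilon t_N)\asymp(\log N)^{-\kappa}\to0$. Hence $G_N=X$ for large $N$, and the program is weakly consistent.

A blocking set must rule out every vertex. It therefore contains an observation of each type with $Y>\varepsilon t_N$. Conversely, $d+1$ observations of distinct types with $Y>(d+1)\varepsilon t_N$ are blocking, because some coordinate of $x$ is at least $1/(d+1)$. So, for large $N$,

$$\pi_{N,k}=0\quad(k\le d),\qquad N^{d+1}\pi_{N,d+1}\asymp(\log N)^{-\kappa(d+1)}.$$

By Theorem 1, the program is strongly consistent if and only if $\kappa>1/(d+1)$. Only the series with $k=d+1$ detects failure.

For $\kappa\le1$, the series in (14) diverges for every $x$ and every $\varepsilon>0$. By (15), $\limsup F_N(x)=\infty$ w.p.1 at each fixed $x$. Thus, for $1/(d+1)<\kappa\le1$, the optimal values converge w.p.1 even though the objective does so at no decision. □

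**Example 2 (The Truncated Moment Is Needed).** Use the modified $\chi^2$-distance with $\rho_N=N^{-1/20}$, so that $t_N=2N^{21/40}$. Let $y_j=2^{2^j}$ and $\mathbb P(Y=y_j)=y_j^{-3/2}$ for $j\ge1$, with $Y=0$ otherwise. On $X=[0,1]$, let $f=cx+Yx$ when $Y=y_j$ with $j$ even, and $f=cx+Y(1-x)$ otherwise. Choose $c$ so that $F$ is constant, and fix $\varepsilon\in(0,1)$.

The probability that a value larger than $y_j$ occurs among the first $y_j^2$ observations is at most $2/y_j$, which is summable. Given a large $N$, let $j$ be the first index with $y_j>\varepsilon t_N-|c|$. Then $N\le y_j^2$. So, w.p.1 for all large $N$, only observations equal to $y_j$ can rule out a decision, and they spare one endpoint of $X$. Extreme observations therefore never rule out all of $X$, once $N$ is large.

Now choose $j$ with $y_{j+1}\le N^{1/2}<y_{j+2}=y_j^4$. For large $N$, each $x$ has cost at least $y/4$ when $Y=y$, for one of the two values $y\in\{y_j,y_{j+1}\}$. Since $N^{1/8}<y\le N^{1/2}$,

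$$N\,\mathbb E\min\{\ell_N(x,\xi),1\}\ge\frac{\rho_Ny^{1/2}}{64}\ge\frac{N^{1/80}}{64}.$$

Hence $G_N$ is eventually empty, and the program is not even weakly consistent. In particular, $D_N$ cannot be replaced by $X_\varepsilon$ in the definition of a blocking set. □

## 6. Summary and Future Work

Under (A1)–(A3), we characterized weak and strong consistency of ϕ-divergence constrained convex programs. Weak consistency requires a nearly optimal decision with a small truncated moment. Strong consistency requires, in addition, that sets of at most $d+1$ observations rarely rule out the whole convex hull of such decisions. The criterion reduces to a single series for two-stage programs with random right-hand sides, and it yields the exact admissible radii under a moment bound.

Our results do not cover functions ϕ that vanish on all of $[1,\infty)$, unbounded feasible regions, or data-dependent radii. We also did not characterize when solutions converge although optimal values do not. Exact conditions for nonconvex costs and for dependent data would require new arguments, because the proof of Theorem 1 relies on Helly's theorem and on independence.

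## Appendix A: Proof of Proposition 1

Write $\mathbb E_N$ for an average over $i=1,\dots,N$, and put $\rho=\rho_N$, $Y_i=f(x,\xi_i)$ and $H_i=H(\xi_i)$. Define

$$T_N(x)=\sup\{\mathbb E_N[wY^+]:\ w\ge0,\ \mathbb E_N\phi(b+w)\le\rho\},$$

$$F_N^0(x)=\max\{\mathbb E_N[zY]:\ z\in[a,b]^N,\ \mathbb E_Nz=1\}.$$

Let $\eta_N=\inf_{\eta>0}(\eta+C_\eta\rho_N)$, which tends to zero. Below, $o(1)$ denotes a term that tends to zero w.p.1, uniformly in $x$ and in the weights under consideration.

We use one observation twice. If $|y_i|\le b$ and $\mathbb E_N|y|\le\beta_N$ for a deterministic sequence $\beta_N\to0$, then

$$\mathbb E_N[|y|H]\le\inf_{R\in\mathbb N}\big\{R\beta_N+b\,\mathbb E_N[H\mathbf 1\{H>R\}]\big\}=o(1). \tag{17}$$

**Step 1: $\varepsilon\min\{1,L_N^\varepsilon\}\le T_N\le\varepsilon(1+L_N^\varepsilon)$.** Put $s_i=\rho Y_i^+/\varepsilon$, so that $\mathbb E_N\psi(s)=\rho L_N^\varepsilon$. By (2), every feasible $w$ satisfies $\mathbb E_N[ws]\le\rho L_N^\varepsilon+\rho$. This is the upper bound.

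For the lower bound, suppose $T_N<\varepsilon$. Take any $w\ge0$ with $m=\mathbb E_N\phi(b+w)<\infty$. If $m\le\rho$, then $\mathbb E_N[ws]-m\le\rho T_N/\varepsilon$. If $m>\rho$, then $(\rho/m)w$ is feasible by convexity, so $\mathbb E_N[ws]\le mT_N/\varepsilon\le m$. Taking the supremum of $\mathbb E_N[ws]-m$ over $w$ gives $\rho L_N^\varepsilon\le\rho T_N/\varepsilon$.

**Step 2: $F_N\le F_N^0+T_N+o(1)$.** Let $(z,r)$ be feasible in (3). Then $\sum_\omega r_\omega\le\rho/\bar s$, and $w=(z-b)^+$ is feasible for $T_N$.

Let $z'$ be the coordinatewise projection of $z$ onto $[a,b]$. By (1), $\mathbb E_N|z-z'|\le\eta_N$, so $|\mathbb E_Nz'-1|\le\eta_N+\rho/\bar s$. Move $z'$ toward the constant vector $a$ or $b$ until its average is $1$. This gives $z''\in[a,b]^N$ with $\mathbb E_N|z'-z''|\le\eta_N+\rho/\bar s$.

Now $z=z''+w+y$, where $y=\min\{z,b\}-z''$ satisfies $|y_i|\le b$ and $\mathbb E_N|y|\le2\eta_N+\rho/\bar s$. The objective in (3) is therefore at most

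$$F_N^0+T_N+\mathbb E_N[|y|H]+\frac{\rho}{\bar s}\sum_{\omega\in\Omega_0}H(\omega).$$

The last two terms are $o(1)$, by (17) and because $\rho\to0$.

**Step 3: $F_N\ge F_N^0+\theta T_N-o(1)$.** By convexity, there is $C\in(0,\infty)$ such that $w\le C\phi(b+w)$ for all $w>1$. Set

$$\theta=\Big(1+\frac{C\phi(\underline t)}{1-\underline t}\Big)^{-1}.$$

Let $w$ be feasible for $T_N$. We may assume $w_i=0$ whenever $Y_i\le0$. Put $w_i'=w_i\mathbf 1\{w_i>1\}$, so that $\mathbb E_Nw'\le C\rho$. Since $0\le w-w'\le1$ and $\mathbb E_Nw\le\eta_N$, (17) gives $\mathbb E_N[w'Y]\ge\mathbb E_N[wY^+]-o(1)$.

Let $z^0$ attain $F_N^0(x)$, and define

$$\nu=\frac{\theta\,\mathbb E_Nw'}{1-\underline t},\qquad y=(1-\nu)z^0+\nu\underline t,\qquad z=y+\theta w'.$$

We have $\nu\le\theta C\rho/(1-\underline t)$, which is at most $1$ for large $N$. Then $z\ge0$ and $\mathbb E_Nz=1$. Because $y_i\le z_i\le b+\theta w_i'$, convexity gives

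$$\phi(z_i)\le\max\{\phi(y_i),\phi(b+\theta w_i')\}\le\nu\phi(\underline t)+\theta\phi(b+w_i').$$

By the choice of $\theta$, $\mathbb E_N\phi(z)\le\rho$. Thus $(z,0)$ is feasible in (3), and

$$F_N(x)\ge F_N^0(x)-\nu b\,\mathbb E_NH+\theta\,\mathbb E_N[w'Y].$$

The middle term is $o(1)$. Taking the supremum over $w$ proves the claim.

**Step 4: $F_N^0=F+o(1)$.** Fix $x$, and let $Q$ and $Q_N$ be the true and empirical quantile functions of $f(x,\xi)$. The maxima defining $F$ and $F_N^0$ place weight $b$ on the upper quantiles and weight $a$ on the rest. They therefore equal $\int_0^1\zeta Q$ and $\int_0^1\zeta Q_N$ for the same step function $\zeta$ with values in $[a,b]$. Hence

$$|F_N^0(x)-F(x)|\le b\int_0^1|Q_N-Q|.$$

The right-hand side tends to zero w.p.1, because the empirical distributions converge weakly and their first absolute moments converge.

To obtain uniformity, let

$$\Delta_\beta(\xi)=\sup_{\|x-x'\|\le\beta}|f(x,\xi)-f(x',\xi)|\le2H(\xi).$$

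By dominated convergence, $\mathbb E\Delta_\beta\to0$ as $\beta\searrow0$. Between points at distance at most $\beta$, the function $F$ changes by at most $b\,\mathbb E\Delta_\beta$, and $F_N^0$ by at most $b\,\mathbb E_N\Delta_\beta$. So $F$ is continuous. It is convex because it is a supremum of convex functions. Applying pointwise convergence on a finite $\beta$-net of $X$ gives

$$\limsup_N\sup_X|F_N^0-F|\le2b\,\mathbb E\Delta_\beta\qquad\text{w.p.1}.$$

Now let $\beta\searrow0$ along a sequence.

Steps 1–4 prove (5). The error terms arise only in Steps 2–4, so they do not depend on $\varepsilon$. □
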